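# A Treewidth Staircase for Objective-Independent Semidefinite Relaxations of Boolean Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Auxiliary variables can lower the treewidth of a quadratic formulation of a polynomial optimization, but they may weaken the bound given by its semidefinite programming (SDP) relaxation. This paper characterizes that trade-off for polynomials of bounded degree on $\{\pm1\}^n$ and formulations whose constraints do not depend on the objective. For every integer $k\ge0$ and every $\delta>0$, any relabeling-invariant guarantee attained with polynomial size and treewidth $O(n^{k+1-\delta})$ is already attained with treewidth $O(n^k)$, by the order-$k$ moment relaxation conditioned on a constant number of variables. The formulation need not be symmetric. Every step of this staircase is strict: matching the moment relaxation of order $k+1$ with treewidth $t$ requires size $\exp((n^{k+1}/t)^{\Omega(1)})$ once $n^{k+1}/t$ is large. For MAXCUT, polynomial-size formulations of this kind can beat the ratio $1/2$ by a constant if and only if treewidth $n/(\log n)^{O(1)}$ is allowed.**

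## I. Introduction

A polynomial optimization has many formulations as a quadratically constrained quadratic program (QCQP), and each has its own SDP relaxation. Sparse formulations are attractive. If the sparsity graph has treewidth $t$, the relaxation splits into blocks of order at most $t+1$, and any solution can be replaced by one of rank at most $t+1$. Madani, Fazelnia and Lavaei [1] showed that auxiliary variables can always bring the treewidth down to one. They observed that the bound deteriorates in the process, suggested stopping at an intermediate level of sparsity, and proposed the resulting trade-off as a research problem.

This paper asks what intermediate levels of sparsity can achieve when the reformulation is chosen in the best possible way. Consider

$$\min_{x\in\{\pm1\}^n} f(x),\tag{1}$$

where $f$ ranges over a family of polynomials of bounded degree, such as the instances of a constraint satisfaction problem. A reformulation is a QCQP

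$$\min_{u\in\mathbb R^\nu}\ u^TM_fu\quad\text{s.t.}\quad u^TM_iu\le y_i,\quad i=1,\dots,l,\tag{2}$$

with the SDP relaxation

$$\inf_{W\succeq0}\ \operatorname{tr}(M_fW)\quad\text{s.t.}\quad\operatorname{tr}(M_iW)\le y_i,\quad i=1,\dots,l.\tag{3}$$

Throughout, the constraints may depend on the family but not on the particular objective $f$. Some restriction of this kind is necessary, since otherwise the inequality $f\ge\min f$ could be added as a constraint.

The main result is that, at polynomial size, the trade-off is a staircase with steps at the integer powers of $n$. For families and guarantees that are invariant under relabeling of the variables, treewidth $O(n^{k+1-\delta})$ achieves exactly what treewidth $O(n^k)$ achieves, and one explicit hierarchy is optimal on each step (Theorem 2). The underlying quantitative comparison (Theorem 1) has two further implications:

i) Among polynomial-size formulations, the moment matrix of any fixed order cannot be replaced by blocks that are smaller by more than a polylogarithmic factor without weakening the bound (Theorem 3).

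ii) For MAXCUT, the size needed to beat the ratio $1/2$ by a constant is exponential in a power of $n/t$, up to a polynomial factor (Theorem 4). Thus treewidth $n-1$ gives the Goemans–Williamson ratio $0.878$ [2], while no polynomial-size formulation of treewidth $n^{0.99}$ improves on $1/2$ by a constant.

### A. Related Work

The model used here is that of extended formulations. Chan, Lee, Raghavendra and Steurer [3] proved that polynomial-size linear programs for constraint satisfaction are no stronger than a constant level of the Sherali–Adams hierarchy [4]. Kothari, Meka and Raghavendra [5] extended the comparison to weakly exponential sizes. Lee, Raghavendra and Steurer [6] compared general SDPs with the moment hierarchy [7]. Exponential SDP lower bounds were recently obtained by Kothari and Lin [8] and by Pelleriti and Pokutta [9].

These SDP bounds concern the total size of the program, and the comparisons in [6], [8] lose a constant factor in the exponent. They do not give superpolynomial lower bounds for a guarantee that some polynomial-size SDP attains, which is the situation in sparsification. The present paper separates the order of the blocks from their number and finds the exact exponent for the order.

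Small blocks have also been studied directly. Fawzi and Parrilo [10] treated exact lifts of the cut polytope with blocks of fixed order. Averkov [11] determined the block order needed to represent sum-of-squares cones over $\mathbb R^n$ exactly. On the cube there is no obstruction without a size limit, because a finite linear program is exact. Extending Fawzi [12], Song and Parrilo [13] proved that a constant-factor approximation of the positive semidefinite cone by blocks of order $t$ needs $\exp(\Omega(\min\{\sqrt n,n/t\}))$ blocks. This is the closest predecessor of the case $k=0$ of Theorem 3. Wu, Yang and Yao [14] proved a related two-resource lifting theorem for bounded-error classical–quantum communication.

For MAXCUT, we use the Sherali–Adams gap of Charikar, Makarychev and Makarychev [15]. Hopkins, Schramm and Trevisan [16], building on O'Donnell and Schramm [17], showed that linear programs of size $\exp(n^\alpha)$ beat $1/2$ for every $\alpha>0$. Theorem 4 extends the picture given by [5] and [16] from linear programs to all treewidths. Its upper bound combines the walk-doubling idea of [16], [17] (see also [18]) with block relaxations in the style of [19].

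The proof of Theorem 1 has three steps:

- **Partition:** Each block of a dual certificate is cut into cells on which the placement of a small instance is nearly uniform. This adapts the decompositions of [5], [20].
- **Analysis of a cell:** Fourier coefficients of degree at least $2k+2$ are bounded by hypercontractivity, a tool used at degree two in [12], [13]. Lower degrees are handled by a low-degree square root and a random restriction, following [6]. A normalization adapted to the cell gives the exact exponent.
- **Smoothing:** Noise makes the moment functional strictly positive, so each cell absorbs its own low-degree error.

### B. Notations

Let $C_n=\{\pm1\}^n$ and $\chi_T(x)=\prod_{i\in T}x_i$. A function on $C_n$ is written $g=\sum_T\hat g(T)\chi_T$, and $|g|_1=\sum_T|\hat g(T)|$. Expectations and the norms $\|g\|_r$ refer to the uniform measure unless stated otherwise. The indicator of $x_I=a$ is $\mathbf 1_{I,a}$. The cone of positive semidefinite (PSD) matrices of order $t$ is $\mathbb S^t_+$.

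We use the hypercontractive inequality [21, Ch. 9]

$$\|g\|_r\le(r-1)^{j/2}\|g\|_2\qquad(\deg g\le j,\ r\ge2).\tag{4}$$

It also holds for matrix-valued $g$ with the Frobenius norm, by the triangle inequality in $L^{r/2}$ applied to the squared entries.

## II. Sparse Quadratic Formulations

This section defines the model, introduces the hierarchy that will prove optimal, and converts treewidth into a property of dual certificates.

**Definition 1.** *A **formulation** $\Phi$ of a family $\mathcal F$ of functions on $C_n$ consists of constraints as in (2), a feasible vector $u(x)$ for each $x\in C_n$, and a symmetric matrix $M_f$ for each $f\in\mathcal F$, such that $u(x)^TM_fu(x)=f(x)$.*

*Its **size** is $\nu+l+1$. Its **treewidth** $\operatorname{tw}(\Phi)$ is that of the graph joining two indices whenever the corresponding entry of some $M_i$ or $M_f$ is nonzero. The value of (3) is denoted by $\operatorname{sdp}_\Phi(f)$. The formulation is **equivalent** if (2) has value $\min f$ for every $f\in\mathcal F$.*

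Our lower bounds hold for all formulations, and all formulations that we construct are equivalent.

**Example 1.** For MAXCUT, take $u(x)=x$ with the constraints $u_i^2=1$. The treewidth is $n-1$, and (3) is the relaxation of [2]. Any sequence of the vertex duplications and edge eliminations of [1], chosen without reference to the weights, gives another formulation.

### A. The Conditioned Moment Hierarchy

**Definition 2.** *A **$(k,d)$-functional** is a linear functional $L$ on the functions on $C_n$ such that $L(1)=1$ and*

$$L(\mathbf 1_{I,a}\,g^2)\ge0\qquad\text{for all } |I|\le d,\ a\in\{\pm1\}^I,\ \deg g\le k.$$

*The infimum of $L(f)$ over these functionals is denoted by $H_{k,d}(f)$.*

The case $k=0$ is the Sherali–Adams hierarchy, the case $d=0$ is the moment hierarchy, and $k=1$ corresponds to the static semidefinite Lovász–Schrijver system (see [22]). The bound $H_{k,d}$ is nondecreasing in $d$. A $(k,d)$-functional is nonnegative on nonnegative functions of $d$ variables, so $|L(\chi_T)|\le1$ for $|T|\le d$.

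**Lemma 1.** *For $k\ge0$ and $d\ge1$, the polynomials of degree at most $d$ on $C_n$ have an equivalent formulation of size $(2n)^{O(k+d)}$ and treewidth at most $(n+1)^k$ that satisfies $\operatorname{sdp}_\Phi\ge H_{k,d}$.*

*Proof.* Let $u(x)$ have the entries $u_0=1$ and $u_{I,a,T}=\mathbf 1_{I,a}(x)\chi_T(x)$ for $|I|\le d$ and $|T|\le k$. Consider the products

$$u_0^2,\qquad u_0u_{I,a,\emptyset},\qquad u_{I,a,T}\,u_{I,a,T'}.$$

Impose $u_0^2=1$ and a basis of the linear relations that these products satisfy as functions of $x$. Every objective is a linear combination of the functions $u_{I,a,\emptyset}^2$. The sparsity graph is contained in a union of disjoint cliques of order at most $(n+1)^k$, each joined to $u_0$ by one edge.

A feasible $W$ defines a linear functional $L$ on the span of the products. Since $W\succeq0$, any linear extension of $L$ is a $(k,d)$-functional.

If $W=uu^T$, then $L(\mathbf 1_{I,a})=u_{I,a,\emptyset}^2=u_0u_{I,a,\emptyset}$ belongs to $\{0,1\}$. The consistent local distributions defined by $L$ are then point masses, so $L$ agrees with evaluation at a point of $C_n$ in degrees up to $d$. This proves equivalence. □

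### B. Block Factorization

The next lemma adapts the factorization theorem of [23].

**Lemma 2.** *Let $\Phi$ have size $N$, and let $t=\operatorname{tw}(\Phi)+1$. There are maps $B_1,\dots,B_N:C_n\to\mathbb S^t_+$ such that, whenever $\operatorname{sdp}_\Phi(f)\ge\gamma$, some $A_1,\dots,A_N\in\mathbb S^t_+$ satisfy*

$$f(x)-\gamma=\sum_{j=1}^N\operatorname{tr}(A_jB_j(x))\qquad\text{for all }x\in C_n.$$

*Proof.* The sparsity graph has a chordal supergraph with at most $\nu$ maximal cliques, each of order at most $t$. Let $B(x)$ be the tuple consisting of the submatrices of $u(x)u(x)^T$ on these cliques and the $l$ constraint slacks. The objective is a linear function $\varphi$ of this tuple. Let $\mathcal L$ be the affine hull of the tuples.

A point of $\mathcal L$ with PSD components specifies a consistent partial matrix that is PSD on every clique. On a chordal graph, every such partial matrix has a PSD completion [24]. The completion is feasible for (3), so $\varphi\ge\gamma$ at that point.

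Restrict each component to the range of $\mathbb E_xB_j(x)$, which contains the range of every $B_j(x)$. Then $\mathbb E_xB(x)$ is strictly feasible. Conic duality gives PSD matrices $A_j$ and a constant $c\ge0$ with $\varphi(B)-\gamma=\sum_j\operatorname{tr}(A_jB_j)+c$ on $\mathcal L$. Use one more block for $c$, and pad with zeros. □

## III. Comparison with the Conditioned Hierarchy

The aim of this section is to compare an arbitrary sparse formulation with $H_{k,d}$ on relabeled copies of one objective. Arrange $mq$ variables in $m$ rows of length $q$. A *placement* $s\in[q]^m$ selects the vector $x_s=(x_{1,s_1},\dots,x_{m,s_m})$. For $f$ on $C_m$, put $f_s(x)=f(x_s)$. If $x$ is uniform and independent of $s$, then $x_s$ is uniform and independent of $s$.

### A. Partition into Spread Cells

Fix $\kappa\ge64$, put $p=\kappa/q$, and let $M:[q]^m\times C_{mq}\to[0,3]$. A *cell* is a set

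$$\{(s,x):\ s\in\mathcal A,\ \ x_{i,U_i}=a_i\text{ for }i\in I\},$$

where $I\subseteq[m]$ and every $s\in\mathcal A$ satisfies $s_I=U$. Its *depth* is $|I|$, and its *mass* is $\mu=\mathbb E[\mathbf 1_{\rm cell}M]$. A cell of positive mass is *spread* if, for all $T\subseteq[m]\setminus I$ and $V\in[q]^T$, the part with $s_T=V$ has mass at most $p^{|T|}\mu$.

**Lemma 3.** *For every $d\ge1$, the set $[q]^m\times C_{mq}$ has a partition into cells such that every cell of depth at most $d$ is spread or has mass zero, and the cells of depth greater than $d$ have total mass at most $3\kappa^{-d/4}$.*

*Proof.* Begin with the whole set, and process each cell of depth at most $d$ as follows. While it has positive mass and is not spread, choose a violating pair $(T,V)$; necessarily $T\ne\emptyset$. Remove the part with $s_T=V$, and split that part into $2^{|T|}$ children according to the values of $x_{i,V_i}$, $i\in T$. Each child has depth $|I|+|T|$. Keep the final remainder as a cell of the partition. This process is finite.

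Give a cell the potential $\Psi=(\mu\,(p/8)^{|I|})^{1/2}$. Suppose that a removal takes mass $\mu'$ from a current mass $R$, so that $p^{|T|}<\mu'/R$. By Cauchy–Schwarz, the children it creates have total potential at most

$$(p/8)^{|I|/2}\,2^{-|T|}\sqrt{\mu'p^{|T|}}\ \le\ (p/8)^{|I|/2}\frac{\mu'}{2\sqrt R}\ \le\ (p/8)^{|I|/2}\big(\sqrt R-\sqrt{R-\mu'}\big).$$

These bounds telescope. Hence the children of a cell have total potential at most its initial potential, and the cells of depth greater than $d$ have total potential at most $\sqrt3$.

Every cell has $\mu\le3q^{-|I|}$. For depth greater than $d$, this gives

$$\mu\le\sqrt3\,(8/\kappa)^{|I|/2}\Psi\le\sqrt3\,\kappa^{-d/4}\Psi.$$

Summation proves the lemma. □

### B. Analysis of One Cell

**Lemma 4.** *Let $J\subseteq[m]$, and let $s\in[q]^J$ be random with $\Pr(s_T=V)\le p^{|T|}$ for all $T,V$. Let $x$ be independent of $s$ and uniform on a cube whose coordinates include $J\times[q]$. Suppose that $A(s),B(x)\in\mathbb S^t_+$ and $\bar B=\mathbb EB(x)$ satisfy*

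$$\operatorname{tr}(A(s)\bar B)=1,\qquad B(x)\preceq e^\Delta\bar B,\qquad e^\Delta\ge3t.$$

*Put $h(z)=\mathbb E[\operatorname{tr}(A(s)B(x))\mid x_s=z]$. Then $\mathbb Eh=1$, and:*

*a) $|\hat h(T)|\le e\,t\,(p\Delta)^{|T|/2}$ for every $T\subseteq J$.*

*b) Let $0<\eta\le1$ satisfy $t\,(m\lceil\Delta/\eta\rceil p)^{k+1}\le\eta^2$. If $D:\{\pm1\}^J\to[-1,1]$ has $\mathbb E[Dg^2]\ge0$ for all $g$ of degree at most $k$, then $\mathbb E[Dh]\ge-10\eta$.*

*Proof.* Independence gives $\mathbb Eh=1$. Restrict to the range of $\bar B$ and apply mutually inverse congruences to $A$ and $B$ so that $\bar B=\mathrm{Id}$. The matrices now have order at most $t$, and $\operatorname{tr}A(s)=1$.

*Part (a).* Let $j=|T|$, and let $B^{=j}$ be the homogeneous part of $B$ of degree $j$. We have

$$\hat h(T)=\mathbb E_s\operatorname{tr}\big(A(s)\,\hat B(\{(i,s_i):i\in T\})\big).$$

Since $\|A(s)\|_F\le1$, Cauchy–Schwarz and the assumption on $s$ give $|\hat h(T)|\le p^{j/2}\|B^{=j}\|_2$. Hölder's inequality and (4), with $r=1+\Delta$, give

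$$\|B^{=j}\|_2^2=\mathbb E\langle B^{=j},B\rangle\le\Delta^{j/2}\|B^{=j}\|_2\,\|B\|_{1+1/\Delta}.$$

Finally, $\|B(x)\|_F\le\operatorname{tr}B(x)\le te^\Delta$ and $\mathbb E\operatorname{tr}B\le t$. Thus $\|B\|_{1+1/\Delta}\le et$.

*Part (b).* Define

$$G=\mathbb E_sA(s)+\mathrm{Id}/t,\qquad A'=G^{-1/2}AG^{-1/2},\qquad B'=G^{1/2}BG^{1/2}.$$

Then

$$A'(s)\preceq t\,\mathrm{Id},\qquad\mathbb EA'\preceq\mathrm{Id},\qquad B'(x)\preceq2e^\Delta\mathrm{Id},\qquad\tau:=\mathbb E\operatorname{tr}B'\in[1,2].\tag{5}$$

The matrix polynomial $F(x)=\mathbb E_s[D(x_s)A'(s)]$ has degree at most $m$ and satisfies $-\mathrm{Id}\preceq F\preceq\mathrm{Id}$. Write $\mathbb E[Dh]=\mathbb E\operatorname{tr}(FB')=-\tau\beta$. We may assume $0<\beta\le1$.

First we replace $B'$ by the square of a polynomial of low degree. Put $Y=\mathrm{Id}-F\succeq0$, $Z_j=\mathbb E\operatorname{tr}Y^j$ and $w=\lceil\Delta/\eta\rceil$. The map $\phi\mapsto\mathbb E\operatorname{tr}(\phi(Y)B')/\tau$ is integration against a probability measure with mean $1+\beta$. Jensen's inequality and (5) give $(1+\beta)^{2w}\le2e^\Delta Z_{2w}$. By the power mean inequality,

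$$\frac{Z_{2w+1}}{Z_{2w}}\ge\Big(\frac{Z_{2w}}{t}\Big)^{1/(2w)}\ge(1+\beta)e^{-\Delta/w}\ge(1+\beta)(1-\eta).$$

Therefore $R=Y^w/\sqrt{Z_{2w}}$ has degree at most $mw$ and satisfies

$$\mathbb E\|R\|_F^2=1,\qquad\mathbb E\operatorname{tr}(FR^2)=1-\frac{Z_{2w+1}}{Z_{2w}}\le-\beta+2\eta.\tag{6}$$

Next, let $R_s^+$ consist of the Fourier terms of $R$ that contain more than $k$ of the variables selected by $s$. By a union bound, a given term belongs to $R_s^+$ with probability at most $(mwp)^{k+1}$. Put $V=A'(s)^{1/2}R(x)$ and $V^+=A'(s)^{1/2}R_s^+(x)$. Parseval's identity and (5) give

$$\mathbb E\|V\|_F^2\le1,\qquad\mathbb E\|V^+\|_F^2\le t(mwp)^{k+1}\le\eta^2.$$

Once $s$ and the unselected variables are fixed, the entries of $V-V^+$ have degree at most $k$ in $x_s$. Hence $\mathbb E[D(x_s)\|V-V^+\|_F^2]\ge0$. Using $\|V\|_F^2=\|V-V^+\|_F^2+2\langle V,V^+\rangle-\|V^+\|_F^2$, we obtain

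$$\mathbb E\operatorname{tr}(FR^2)=\mathbb E[D(x_s)\|V\|_F^2]\ge-2\eta-\eta^2.$$

Comparison with (6) gives $\beta\le5\eta$, so $\mathbb E[Dh]\ge-10\eta$. □

### C. Smoothing the Functional

**Lemma 5.** *Let $L$ be a $(k,2d)$-functional on $C_m$ with $d\ge2k+1$, and let $0<\rho<1$. Define $L'(\chi_T)=\rho^{|T|}L(\chi_T)$ for $|T|\le2d$, and $L'(\chi_T)=0$ otherwise. Fix $|I|\le d$ and $a\in\{\pm1\}^I$, and put $c_T=L'(\mathbf 1_{I,a}\chi_T)$. Then:*

*a) $|c_T|\le1$ for all $T$, and $|c_T|\le c_\emptyset$ for $|T|\le d$.*

*b) Every $g$ of degree at most $k$ in the variables outside $I$ satisfies*

$$L'(\mathbf 1_{I,a}g^2)\ge\lambda c_\emptyset\|g\|_2^2,\qquad\text{where }\ \lambda=\frac18\Big(\frac{1-\rho}{9m^2}\Big)^k.$$

*Proof.* Let $\mathcal N$ be the noise operator that flips each variable independently with probability $(1-\rho)/2$. In degrees up to $2d$ we have $L'=L\circ\mathcal N$. Thus $L'$ is nonnegative on nonnegative functions of $2d$ variables. Applying this to $\mathbf 1_{I,a}(1\pm\chi_T)$ proves the second claim in (a). The first follows from $|\mathbf 1_{I,a}\chi_T|_1=1$.

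For (b), assume $g\ne0$ and put $L_1(\phi)=L((\mathcal N\mathbf 1_{I,a})\phi)$. This functional is nonnegative on squares of polynomials of degree at most $k$. It satisfies $L_1(1)=c_\emptyset$ and $|L_1(\chi_S)|\le c_\emptyset$ for $|S|\le k$. Because $g$ does not involve the variables in $I$, we have $L'(\mathbf 1_{I,a}g^2)=L_1(\mathcal N(g^2))$.

A noisy copy of $z_i$ is $\rho z_i$ plus a centered variable of variance $1-\rho^2$. Hence

$$\mathcal N(g^2)=\sum_T(1-\rho^2)^{|T|}g_T^2,\qquad g_T=\sum_{S\supseteq T}\hat g(S)\rho^{|S\setminus T|}\chi_{S\setminus T}.$$

Choose $T$ to maximize $(3m)^{|T|}|\hat g(T)|$. Since $(1+\frac1{3m})^m\le e^{1/3}<\frac32$,

$$|L_1(g_T)|\ge\tfrac12c_\emptyset|\hat g(T)|,\qquad\|g\|_2\le|g|_1\le e^{1/3}(3m)^k|\hat g(T)|.$$

Cauchy–Schwarz for $L_1$ gives $L_1(g_T^2)\ge c_\emptyset\hat g(T)^2/4$. Keeping only this term of the expansion, and using $4e^{2/3}<8$, proves (b). □

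### D. The Comparison Theorem

**Theorem 1.** *For every integer $k\ge0$ there is a constant $C$ with the following property. Let $f$ be a function on $C_m$ with $|f|_1\le1$, let $d\ge\max\{2k+1,\deg f\}$ be an integer, and let $0<\varepsilon\le1$ and $\kappa\ge(2m/\varepsilon)^C$. If a formulation $\Phi$ of $\{f_s:s\in[q]^m\}$ satisfies*

$$\operatorname{tw}(\Phi)+1\le(q/\kappa^2)^{k+1},\qquad\operatorname{size}(\Phi)\le\kappa^{d/8},$$

*then $\operatorname{sdp}_\Phi(f_s)<H_{k,2d}(f)+\varepsilon$ for all but at most a fraction $\kappa^{-d/16}$ of the placements.*

*Proof.* If $d\ge m$, then $H_{k,2d}(f)=\min f$ and the claim is immediate. Assume $d<m$. Let $N$ be the size and $t=\operatorname{tw}(\Phi)+1\le N$. Put $\gamma=H_{k,2d}(f)+\varepsilon\ge-1$. Let $\mathcal S$ be the set of placements with $\operatorname{sdp}_\Phi(f_s)\ge\gamma$, and let $\omega=|\mathcal S|/q^m$.

*Step 1: regularization.* Apply Lemma 2 for $s\in\mathcal S$, and set $A_j(s)=0$ for other $s$. Each term $\operatorname{tr}(A_j(s)B_j(x))$ lies in $[0,2]$.

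Let $B_j^*$ maximize the determinant over $\operatorname{conv}\{B_j(x)\}$, computed on the range of $\mathbb EB_j$. First-order optimality gives $\operatorname{tr}((B_j^*)^{-1}B_j(x))\le t$, so $B_j(x)\preceq tB_j^*$. Replace $B_j(x)$ by $B_j(x)+\theta B_j^*$, where $\theta=\varepsilon/(8N)$. With $\Delta=\log(1+t/\theta)$, we now have $e^\Delta\ge3t$ and

$$B_j(x)\preceq e^\Delta B_j(x')\quad\text{for all }x,x',\tag{7}$$

$$\sum_j\operatorname{tr}(A_j(s)B_j(x))=\mathbf 1_{\mathcal S}(s)\big(f(x_s)-\gamma+\xi(s)\big),\qquad0\le\xi(s)\le\varepsilon/4.\tag{8}$$

In particular, the sum in (8) is at most $3$.

*Step 2: parameters.* Choose a $(k,2d)$-functional with $L(f)\le H_{k,2d}(f)+\varepsilon/4$. Take $L'$ and $\lambda$ from Lemma 5 with $\rho=1-\varepsilon/(4m)$. Then $|L'(f)-L(f)|\le\varepsilon/4$, so

$$L'(f)-\gamma\le-\varepsilon/2.\tag{9}$$

Put $\Lambda=(m+1)^{2k+1}$ and $\eta=\lambda/(40\Lambda)$. Both $1/\lambda$ and $1/\eta$ are at most $(2m/\varepsilon)^{O_k(1)}$, and $\Delta\le m\log\kappa+\log(9/\varepsilon)$. For sufficiently large $C=C(k)$, it follows that

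$$m\lceil\Delta/\eta\rceil\le\eta^2\kappa,\qquad36m^2\Delta\le\sqrt\kappa,\qquad\frac2\lambda\le\sqrt\kappa,\qquad\frac{24(m+1)^2}{\varepsilon}\le\kappa^{1/16}.\tag{10}$$

With $p=\kappa/q$, the treewidth assumption gives

$$tp^{k+1}\le\kappa^{-(k+1)},\qquad p\le1/\kappa.\tag{11}$$

*Step 3: partition.* Apply Lemma 3 separately to each term on the left of (8). For a cell $\mathcal C$ of the $j$-th term, define

$$h_{\mathcal C}(z)=\mathbb E[\mathbf 1_{\mathcal C}\operatorname{tr}(A_j(s)B_j(x))\mid x_s=z].$$

This function is nonnegative, and its mean is the mass $\mu$ of the cell. Condition (8) on $x_s=z$ and apply $L'$. By (9),

$$\sum_{\mathcal C}L'(h_{\mathcal C})\le-\omega\varepsilon/4,\tag{12}$$

where the sum runs over the cells of all $N$ terms.

*Step 4: spread cells.* Consider a spread cell with data $(I,U,a,\mathcal A)$ and $|I|\le d$, and put $J=[m]\setminus I$. Let $B$ be the restriction of $B_j$ to the subcube of the cell, and let $\bar B$ be its mean. Draw $s\in\mathcal A$ with probability proportional to $\operatorname{tr}(A_j(s)\bar B)$, and let $A(s)$ be $A_j(s)$ divided by this weight. Placements of weight zero contribute nothing.

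Since the cell is spread and (7) holds, Lemma 4 applies. Its function $h$ satisfies

$$h_{\mathcal C}(z)=2^{|I|}\mu\,\mathbf 1_{I,a}(z)\,h(z_J).$$

For $i\ge2k+2$, (11) gives $tp^{i/2}\le\kappa^{-i/2}$. By Lemma 4(a) and (10), the coefficients of $h$ of degree $i$ have absolute sum at most $e(m^2\Delta/\kappa)^{i/2}\le e\,6^{-i}\kappa^{-i/4}$. Therefore

$$\sum_{|T|\ge i}|\hat h(T)|\le\kappa^{-i/4}\qquad(i\ge2k+2).\tag{13}$$

Split $L'(\mathbf 1_{I,a}h)=\sum_{T\subseteq J}c_T\hat h(T)$ into three ranges.

- The terms with $|T|\le2k+1$ contribute at least $\lambda c_\emptyset/2$. This is trivial if $c_\emptyset=0$. Otherwise put $D_0=\sum_{|T|\le2k+1}(c_T/c_\emptyset)\chi_T$. Lemma 5 gives $|D_0|\le\Lambda$ and $\mathbb E[D_0g^2]\ge\lambda\mathbb Eg^2$ for $\deg g\le k$. By (10) and (11), Lemma 4(b) applies to $D=(D_0-\lambda)/(2\Lambda)$. It gives $\mathbb E[D_0h]\ge\lambda-20\Lambda\eta=\lambda/2$.
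- The terms with $2k+2\le|T|\le d$ contribute at least $-c_\emptyset\kappa^{-1/2}\ge-\lambda c_\emptyset/2$, by Lemma 5(a) and (13).
- The terms with $|T|>d$ contribute at least $-\kappa^{-d/4}$, by the same two bounds.

Thus $L'(h_{\mathcal C})\ge-2^d\kappa^{-d/4}\mu$.

*Step 5: summation.* For any cell, $|\hat h_{\mathcal C}(T)|\le\mu$, so $L'(h_{\mathcal C})\ge-(m+1)^{2d}\mu$. The cells of depth greater than $d$ have total mass at most $3N\kappa^{-d/4}$, and all cells together have mass at most $3$. Consequently,

$$\sum_{\mathcal C}L'(h_{\mathcal C})\ge-3\cdot2^d\kappa^{-d/4}-3N(m+1)^{2d}\kappa^{-d/4}\ge-6(m+1)^{2d}\kappa^{-d/8}.$$

Together with (12) and (10), this gives $\omega\le\kappa^{-d/16}$. □

## IV. Limits of Graph Sparsification

This section derives the staircase, shows that its steps are strict, and locates the first step for MAXCUT.

**Definition 3.** *A **problem class** is a sequence of families $\mathcal F_n$ of polynomials on $C_n$, of uniformly bounded degree, that is closed under relabeling: if $f\in\mathcal F_m$ and $\sigma:[m]\to[n]$ is injective, then $f(x_{\sigma(1)},\dots,x_{\sigma(m)})\in\mathcal F_n$. A **guarantee** is a real function $\Gamma$ on the class that is unchanged by relabeling. A formulation of $\mathcal F_n$ **attains** $\Gamma$ if $\operatorname{sdp}_\Phi(f)\ge\Gamma(f)$ for all $f\in\mathcal F_n$.*

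Any function of $\min f$ is a guarantee, so fixed approximation ratios and additive errors are included.

### A. The Staircase

**Theorem 2.** *For every problem class, guarantee $\Gamma$ and integer $k\ge0$, the following are equivalent:*

*a) For some $\delta>0$ and all large $n$, $\Gamma$ is attained on $\mathcal F_n$ by formulations of polynomial size and treewidth $O(n^{k+1-\delta})$.*

*b) There is a constant $d$ such that $H_{k,d}(f)\ge\Gamma(f)$ throughout the class.*

*c) For all $n$, $\Gamma$ is attained on $\mathcal F_n$ by equivalent formulations of polynomial size and treewidth at most $(n+1)^k$.*

*Proof.* Lemma 1, with $d$ increased if necessary, shows that (b) implies (c). Clearly (c) implies (a).

Assume (a), with size at most $n^b$. Choose an integer $d$ that is at least $2k+1$, the degree of the class, and $32(k+1)b/\delta$. Fix $f\in\mathcal F_m$ and $0<\varepsilon\le1$. By scaling the objectives and the guarantee, we may assume $|f|_1\le1$.

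Put $q=\lfloor n/m\rfloor$ and $\kappa=n^{\delta/(4(k+1))}$. Fixing the unused variables gives a formulation of $\{f_s\}$. We have $\kappa^{d/8}\ge n^b$, and $(q/\kappa^2)^{k+1}$ has order $n^{k+1-\delta/2}$. Hence Theorem 1 applies for large $n$, and some placement satisfies

$$\Gamma(f)=\Gamma(f_s)\le\operatorname{sdp}_\Phi(f_s)<H_{k,2d}(f)+\varepsilon.$$

Let $\varepsilon\to0$. Since $d$ does not depend on $f$, (b) follows. □

In particular, every guarantee attained with polynomial size and treewidth $O(n^{1-\delta})$ is attained by a constant level of Sherali–Adams. Stronger gaps for the hierarchy give exponential bounds.

**Corollary 1.** *Fix a problem class, a guarantee $\Gamma$, an integer $k\ge0$ and $0<a<1$. Suppose that for all large $m$ some $f\in\mathcal F_m$ satisfies $|f|_1\le1$ and*

$$\Gamma(f)\ge H_{k,\lceil m^a\rceil}(f)+m^{-1/a}.$$

*Then there are $c,K_0>0$ with the following property. If $t\ge1$ and $K=n^{k+1}/t\ge K_0$, every formulation of treewidth at most $t$ attaining $\Gamma$ on $\mathcal F_n$ has size at least $\exp(K^c)$.*

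*Proof.* Regard $\varepsilon=m^{-1/a}$, $\kappa=(2m/\varepsilon)^C$ and $d=\lfloor m^a/2\rfloor$ as functions of $m$. Take the largest $m$ with $2(2m\kappa^2)^{k+1}\le K$. Then $m=K^{\Omega(1)}$ and $m\le n$. For $q=\lfloor n/m\rfloor\ge n/(2m)$, we have $(q/\kappa^2)^{k+1}\ge2t\ge t+1$. The inequality in the conclusion of Theorem 1 fails for every placement. Hence the size exceeds $\kappa^{d/8}\ge\exp(K^c)$. □

### B. Strictness of Every Step

The moment relaxation of order $k+1$ certifies that $g^2\ge0$ whenever $\deg g\le k+1$, using polynomial size and treewidth $O(n^{k+1})$. This property alone forces nearly that treewidth.

**Theorem 3.** *For every integer $k\ge0$ there are $c,K_0>0$ with the following property. Let $\Phi$ be a formulation of $\{g^2:\deg g\le k+1\}$ on $C_n$ whose SDP bound is always nonnegative. If $t\ge\max\{1,\operatorname{tw}(\Phi)\}$ and $n^{k+1}/t\ge K_0$, then*

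$$\operatorname{size}(\Phi)\ge\exp\big((n^{k+1}/t)^c\big).$$

*In particular, polynomial size requires treewidth at least $n^{k+1}/(\log n)^{O(1)}$.*

*Proof.* Let $r=k+1$. Among $m$ variables choose $r$ disjoint groups of size $b=\lfloor m/r\rfloor\ge2$. Let $\sigma_i$ be the sum of the variables in group $i$, divided by $\sqrt b$, and let $\psi_i=\sigma_i^2-1$. Define

$$f=b^{-r}\prod_{i=1}^r\sigma_i^2,\qquad L(\phi)=\mathbb E\Big[\Big(1-2\prod_{i=1}^r\psi_i\Big)\phi\Big].$$

Then $|f|_1\le1$ and $L(1)=1$. Since $\mathbb E[\psi_i\sigma_i^2]=2-2/b\ge1$, we have $L(f)\le-b^{-r}\le-m^{-r}$.

Let $d=\lceil m^{1/(3r)}\rceil$, which is $o(\sqrt b)$, and fix the values of at most $d$ variables. Then $\psi_i$ becomes $\psi_i'+\zeta_i$, where $\psi_i'$ is its homogeneous quadratic part in the free variables. For large $m$,

$$\|\psi_i'\|_2\le\sqrt2,\qquad\|\zeta_i\|_2\le\frac{2d}{\sqrt b}+\frac{d^2}{b}\le\frac{3d}{\sqrt b}.$$

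The groups are independent, so $\|\prod\psi_i-\prod\psi_i'\|_2=O_k(d/\sqrt b)$.

The product $\prod\psi_i'$ is homogeneous of degree $2k+2$, and is therefore orthogonal to $g^2$ when $\deg g\le k$. On the subcube, Cauchy–Schwarz and (4) give

$$\Big|\mathbb E\Big[g^2\prod_i\psi_i\Big]\Big|\le O_k(d/\sqrt b)\,3^k\,\mathbb Eg^2\le\tfrac12\mathbb Eg^2$$

for large $m$. Thus $L$ is a $(k,d)$-functional. Apply Corollary 1 with $\Gamma=0$ and $a=1/(3r)$. □

### C. The Threshold for MAXCUT

For nonnegative weights with $\sum_{i<j}w_{ij}=1$, let

$$\operatorname{cut}_w(x)=\sum_{i<j}w_{ij}\frac{1-x_ix_j}2,\qquad\operatorname{opt}(w)=\max_x\operatorname{cut}_w(x)\ge\frac12.$$

A formulation of the functions $-\operatorname{cut}_w$ provides the upper bound $-\operatorname{sdp}_\Phi(-\operatorname{cut}_w)$. It has *ratio* $\varrho$ if $\operatorname{opt}(w)$ is always at least $\varrho$ times this bound. The next lemma shows that partial positivity is enough to beat $1/2$.

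**Lemma 6.** *For every $0<\alpha\le1$ there are $\varepsilon,K_0>0$ with the following property. Partition $[n]$ into $K\ge K_0$ groups, and let $r=\lceil K^\alpha\rceil$. Suppose that a symmetric matrix $X$ with unit diagonal is PSD on every set of at most $r$ indices and on every union of two groups. Then, for all $w$,*

$$\operatorname{opt}(w)\ge\Big(\frac12+\varepsilon\Big)v,\qquad\text{where }\ v=\sum_{i<j}w_{ij}\frac{1-X_{ij}}2.$$

*Proof.* Note that $|X_{ij}|\le1$ and $0\le v\le1$. Delete isolated vertices, and put $Q=\frac14\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^T$. Let $\gamma\in[\frac12,1]$ be the Goemans–Williamson bound. By duality, some diagonal matrix $\Lambda\succeq Q$ has trace $\gamma$. Define

$$\Pi=\Lambda/\gamma,\qquad P=\tfrac12\Lambda^{-1}Q,\qquad c_\ell=\operatorname{tr}(\Pi P^\ell X).$$

Then $c_1=v/(2\gamma)\in[0,1]$, and $\Pi P$ is symmetric. The rows of $P$ have $\ell_1$-norm at most one, because $\sum_j|Q_{ij}|=2Q_{ii}\le2\Lambda_{ii}$.

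We first bound $c_\ell$ from above. The symmetric matrix $S=\Pi^{1/2}P\Pi^{-1/2}$ has spectrum in $[0,\frac12]$. Let $X_0\succeq0$ be the block-diagonal part of $X$. Summing over pairs of groups shows that $X_1=X+(K-2)X_0$ is PSD. Hence

$$c_\ell\le\operatorname{tr}(S^\ell\,\Pi^{1/2}X_1\Pi^{1/2})\le(K-1)2^{-\ell}.\tag{14}$$

For a lower bound, let $b^T$ be row $i$ of $P^\ell$. Consider the random vector that equals $\operatorname{sign}(b_j)e_j$ with probability $|b_j|$ and is zero with the remaining probability. Let $y$ be the average of $r-1$ independent copies. Since $X$ is PSD on $\{i\}\cup\operatorname{supp}y$, we have $y^TXy\ge(e_i^TXy)^2$. Taking expectations gives

$$b^TXb+\frac2{r-1}\ge(e_i^TXb)^2.$$

Averaging over $i$ with weights $\Pi_{ii}$ yields $c_{2\ell}\ge c_\ell^2-2/(r-1)$. Using $c_\ell^2\ge2c_1^\ell c_\ell-c_1^{2\ell}$, induction gives

$$c_\ell\ge c_1^\ell-\frac{2(\ell-1)}{r-1}\qquad\text{for every power of two }\ell.\tag{15}$$

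Choose such an $\ell$ with $2\log_2K\le\ell<4\log_2K$. For large $K$, (14) and (15) give $c_1^\ell\le K^{-\alpha/2}$. Therefore $v\le2\gamma\cdot2^{-\alpha/8}$.

If $2\gamma\le2^{\alpha/16}$, then $v\le2^{-\alpha/16}$, and the claim follows from $\operatorname{opt}(w)\ge\frac12$.

Otherwise $\zeta=\gamma-\frac12$ is bounded below in terms of $\alpha$. Let $Y$ be an optimal Goemans–Williamson matrix. As in [25], apply hyperplane rounding to $(1-\sqrt\zeta)\,\mathrm{Id}+\sqrt\zeta\,Y$. Since $\sum w_{ij}Y_{ij}=-2\zeta$ and $|\arcsin y-y|\le|y|^3$,

$$\operatorname{opt}(w)\ge\frac12-\frac1\pi\sum_{i<j}w_{ij}\arcsin\big(\sqrt\zeta\,Y_{ij}\big)\ge\frac12+\frac{\zeta^{3/2}}\pi.$$

The claim now follows from $v\le1$. □

**Theorem 4.** *For $t\ge1$, let $N_\varepsilon(n,t)$ be the least size of a formulation of weighted MAXCUT on $n$ vertices with treewidth at most $t$ and ratio $\frac12+\varepsilon$.*

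*a) For every $0<\varepsilon\le\frac12$ there are $c,R_0>0$ such that $N_\varepsilon(n,t)\ge\exp((n/t)^c)$ whenever $n/t\ge R_0$.*

*b) For every $0<c\le1$ there are $\varepsilon,R_0>0$ such that $N_\varepsilon(n,t)\le n^2\exp((n/t)^c)$ whenever $n/t\ge R_0$.*

*Consequently, polynomial size and treewidth at most $t(n)$ permit some constant ratio above $\frac12$ for all large $n$ if and only if $t(n)\ge n/(\log n)^{O(1)}$.*

*Proof.* (a) By [15] (see also [5, §1.1]), for every $\varepsilon>0$ there is $a>0$ such that, for all large $m$, some instance on $m$ vertices has Sherali–Adams value at least $(2-\varepsilon)\operatorname{opt}(w)$ at degree $\lceil m^a\rceil$. Ratio $\frac12+\varepsilon$ requires an upper bound of at most $(2-2\varepsilon)\operatorname{opt}(w)$. These values differ by at least $\varepsilon/2$, and $|\operatorname{cut}_w|_1=1$. Corollary 1 applies with $k=0$.

(b) Put $\alpha=c/4$ and $R=n/t$. Suppose first that $t\ge\sqrt n$. Divide the vertices into $K=\lceil R^2\rceil\le n$ groups of size at most $2n/K$, and let $r=\lceil K^\alpha\rceil$. For every union of $r$ groups, create a separate copy of its variables. Require each copied variable to have square one, and require all copies of each product $x_ix_j$ to agree.

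The sparsity graph is contained in disjoint cliques of order at most $2rn/K$, which is at most $t$ for large $R$. The size is $O(n^2K^r)\le n^2\exp(R^c)$. The formulation is equivalent: since $r\ge3$, the common products of a feasible vector are signs whose product around every triangle is one, so they come from a cut. In the relaxation, the common products form a matrix $X$ to which Lemma 6 applies.

If $t<\sqrt n$, use Lemma 1 with $k=0$ and $d=\lceil n^\alpha\rceil$. The treewidth is at most one, and the size is $\exp(O(n^\alpha\log n))\le\exp(R^c)$. Lemma 6 applies to $X_{ij}=L(x_ix_j)$ with $n$ singleton groups. This case is the theorem of [16].

Finally, (a) shows that polynomial size forces $n/t\le(\log n)^{O(1)}$. Conversely, for $t=n/(\log n)^A$ with $A\ge1$, part (b) with $c=1/A$ gives size at most $n^3$. □

### D. Final Remarks and Future Work

The lower bounds use the formulation only through Lemma 2. They therefore hold for any objective-independent conic relaxation with $N$ PSD blocks of order at most $t$, with scalar inequalities counted as blocks and size measured by $Nt$.

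The results have three limits. First, they concern treewidth, the parameter through which [1] controls rank, and they do not exclude low-rank solutions obtained in other ways. Second, they do not cover constraints computed from the objective, such as the eigenvector change of coordinates in [1]. Third, Theorems 2–4 concern classes closed under relabeling, so a formulation built for one fixed sparse network may do better.

It would be useful to determine the trade-off on a fixed network of bounded degree, and to extend Theorem 2 to continuous feasible sets. The optimal dependence of $c$ on $\varepsilon$ in Theorem 4 is also not determined here.

## V. Conclusions

This paper describes the price of sparsifying objective-independent SDP relaxations of bounded-degree Boolean polynomial optimization. At polynomial size, the attainable relabeling-invariant guarantees are the same for treewidth $O(n^k)$ and treewidth $O(n^{k+1-\delta})$, and the conditioned moment hierarchy attains all of them. Each integer power of $n$ adds strictly more power. For MAXCUT, a constant improvement over the ratio $1/2$ first becomes possible within a polylogarithmic factor of the treewidth of the dense formulation.
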